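# The Size of the Revenue-Passenger Pareto Front under Random Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Fare structures in public transport can be compared by their revenue and by the number of passengers they attract. We ask how large the resulting Pareto front is when the network and the willingness to pay of $n$ demand groups are arbitrary, but the group sizes are independent random variables. Let $T$ be the expected total demand, and let $N$ be the number of different sets of groups that a polyhedral fare strategy can attract. For Laplace noise of scale $\lambda$ and mean sizes of at least $2\lambda\ln(3nN)$, we prove that the expected number of non-dominated points is $\mathcal O((T/\lambda)\ln(N+1))$. For general fare strategies, this is tight up to a constant factor. A similar upper bound holds for Poisson demand. For affine distance tariffs, groups of comparable size and Laplace noise of relative scale $\varepsilon\le 1/(8\ln(n+1))$, we obtain $\mathcal O(n\ln n/\varepsilon)$ in place of the known quadratic bound, and a lower bound of $\Omega(\min\{n^2,n/\varepsilon\})$. The upper bounds follow from an entropy argument. It needs a condition on the tails of the noise, which cannot be dropped for general fare strategies.

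**2012 ACM Subject Classification** Applied computing → Transportation

**Keywords and phrases** Public transport, fare structure design, bi-objective, Pareto front, smoothed analysis

## 1 Introduction

An operator who sets fares has to weigh income against ridership. Schiewe, Schöbel and Urban [9] describe this conflict by the revenue-passenger model, in which a demand group travels if its fare is at most its willingness to pay. The Pareto front of the model lists all reasonable compromises. Its size determines how many options the operator has to compare and how many integer programs the $\epsilon$-constraint method has to solve.

For $n$ demand groups, the front of affine distance tariffs has $\mathcal O(n^2)$ points [9, Corollary 12]. This bound has to cover every choice of group sizes, including sizes that are finely tuned to each other. Real group sizes come from counts and surveys and fluctuate from day to day. In this paper, we ask how many non-dominated points survive such fluctuations. We keep the distances and the willingness to pay arbitrary and let only the sizes be random.

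Our answer is that, under suitable noise and up to logarithmic factors, the front has at most one point per $\sigma$ passengers, where $\sigma$ is the noise in a *single* group. The fare strategy enters only through the logarithm of the number of sets of groups that it can attract.

**Related Literature.** The experiments in [9] show that the size of the front depends on how the demand is split into groups. Zone tariffs with a willingness to pay are optimized in [6], and [10] reviews fare structure design. We are not aware of a probabilistic analysis of the front in this literature.

Our setting is a form of smoothed analysis [11]. Beier and Vöcking [2] introduced this approach for bi-objective problems in $n$ binary variables. There, one objective is fixed, and the other is linear with independent bounded coefficients whose densities are at most $\phi$. Beier, Röglin and Vöcking [1] bound the expected size of the front by $\mathcal O(n^2\phi)$, and there is a lower bound of $\Omega(n^2)$ [2]. Extensions to more objectives are given in [3, 5]; see [8] for a survey.

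These results do not answer our question for two reasons. First, they perturb different objectives independently, whereas revenue and ridership depend on the same group sizes. Second, a bound of order $n^2\phi$ is no better than the worst-case bound for distance tariffs.

**Contribution.** First, we prove an upper bound for all polyhedral fare strategies and all independent group sizes whose values satisfy a tail condition (Theorem 7). In the notation above, it has the order $n\phi\ln N$, where $N\le 2^n$ counts the sets of groups that can be attracted. Under the tail condition, it thus replaces one factor $n$ in the bound of [1] by $\ln N$, and it allows both objectives to depend on the same noise. As in [1], we study the best solution that reaches a given level of one objective. Instead of their union bound over the $n$ variables, we use an entropy argument modeled on the satisfiability coding lemma of Paturi, Pudlák and Zane [7].

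Second, we apply the bound to Laplace and Poisson demand (Corollary 8). For distance tariffs, we determine the largest possible expected size of the front up to logarithmic factors, provided that the mean sizes are large enough compared to the noise (Corollary 9 and Theorem 10).

Third, we show that for general fare strategies the factor $\ln N$ is necessary (Theorem 13) and that the bound fails for uniform noise (Example 14).

## 2 Problem Formulation

Let $D$ be the set of origin-destination (OD) pairs of a public transport network, each with a fixed path. We number the demand groups of all OD pairs by $[n]:=\{1,\dots,n\}$, where $n\ge2$. Group $i$ belongs to an OD pair $d(i)$, has a willingness to pay $w_i>0$ and has a size $t_i\in\mathbb N_0$. We allow empty groups and write $t(S):=\sum_{i\in S}t_i$ for $S\subseteq[n]$.

A *fare strategy* is identified with the non-empty set $\Pi\subseteq\mathbb R^D_{\ge0}$ of price vectors that it permits. Throughout the paper, $\Pi$ is *polyhedral*, i.e., a finite union of polyhedra. This holds for flat, affine distance and zone tariffs, also if the zones are part of the decision. We write $\pi_i$ for $\pi_{d(i)}$.

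▶ **Definition 1** (Revenue-passenger model [9]). *A price vector $\pi\in\Pi$ attracts the set $S(\pi):=\{i\in[n]:\pi_i\le w_i\}$. The two objectives to be maximized are*
$$\mathsf{rev}(\pi):=\sum_{i\in S(\pi)}t_i\pi_i\qquad\text{and}\qquad\mathsf{pass}(\pi):=t(S(\pi)).$$
*A point weakly dominates another one if it is at least as large in both coordinates. The Pareto front $\Gamma$ consists of the points $(\mathsf{rev}(\pi),\mathsf{pass}(\pi))$ that are weakly dominated by no different point of this form.*

Let $\mathcal S:=\{S(\pi):\pi\in\Pi\}$ and $N:=|\mathcal S|$. Neither depends on the group sizes. For $S\in\mathcal S$, we set
$$R_S(t):=\max\Big\{\sum_{i\in S}t_i\pi_i:\ \pi\in\Pi,\ \pi_i\le w_i\text{ for all }i\in S\Big\}.$$
The maximum exists because $\Pi$ is polyhedral. The function $R_S$ depends only on the sizes of the groups in $S$ and is non-decreasing in each of them. Our upper bound uses no other property of the revenue.

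▶ **Lemma 2.** *The front $\Gamma$ is the set of non-dominated points among $(R_S(t),t(S))$, $S\in\mathcal S$. In particular, $|\Gamma|\le N$ and $|\Gamma|\le t([n])+1$.*

**Proof.** The point of $\pi\in\Pi$ is weakly dominated by the point of the set $S(\pi)$. Conversely, a price vector attaining $R_S(t)$ attracts all of $S$ and has non-negative prices, so its point weakly dominates the point of $S$. Hence, both point sets have the same non-dominated points. The last bound holds because these points have distinct integral numbers of passengers. ◀

We say that $\Pi$ *has $k$ parameters* if there are vectors $c_d\in\mathbb R^k$ such that every $\pi\in\Pi$ has the form $\pi_d=c_d^\top y$, $d\in D$, for some $y\in\mathbb R^k$. Flat tariffs have one parameter and affine distance tariffs have two. A zone tariff with given zones and $k$ price levels has $k$ parameters.

▶ **Lemma 3.** *If $\Pi$ has $k$ parameters, then $N\le(n+1)^k$.*

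**Proof.** Choose one parameter vector for each $S\in\mathcal S$. For small $\delta>0$, these vectors lie in different open cells of the arrangement of the hyperplanes $c_{d(i)}^\top y=w_i+\delta$. There are at most $\sum_{j=0}^k\binom nj\le(n+1)^k$ such cells. ◀

From now on, the sizes $t_1,\dots,t_n$ are independent random variables, and all other data are fixed. The front is formed after the sizes have been drawn. We consider two main examples.

▶ **Definition 4** (Demand models). *Let $\mu_i$ be the mean of $t_i$, and let $T:=\sum_i\mu_i$.*

- *For Poisson demand, every $t_i$ is Poisson distributed.*
- *For Laplace demand with scale $\lambda\in\mathbb N_{\ge1}$, the means are positive integers, and $\Pr(t_i=s)$ is proportional to $e^{-|s-\mu_i|/\lambda}$ on $\{0,\dots,2\mu_i\}$.*

Laplace demand satisfies
$$\Pr(|t_i-\mu_i|\ge x)\le2e^{-x/\lambda}\quad(x\ge0)\qquad\text{and}\qquad\operatorname{Var}t_i\le2\lambda^2.\tag{1}$$
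Both bounds hold for the corresponding distribution on all of $\mathbb Z$, and the symmetric truncation makes $|t_i-\mu_i|$ stochastically smaller.

## 3 General Fare Strategies

We start with the condition on the noise.

▶ **Definition 5** (Regular size). *Let $\sigma>0$. An integer $s$ is $\sigma$-regular for group $i$ if*
$$s\ge\sigma\qquad\text{and}\qquad\sigma\cdot\Pr(t_i=s)\le\Pr(t_i\le s)\cdot\Pr(t_i>s).$$

Roughly speaking, the distribution has to extend for about $\sigma$ further values on both sides of $s$.

A set $C\subseteq\mathbb N_0^I$ is *down-closed* if $x\in C$ and $0\le x'\le x$ imply $x'\in C$. We denote the unit vectors by $e_i$ and put $\eta(q):=q\ln(1/q)$, with $\eta(0):=0$. The next lemma bounds the probability of lying on the boundary of a down-closed set. The bound depends neither on the dimension nor on the number of constraints.

▶ **Lemma 6.** *Let $I\subseteq[n]$ and $X:=(t_i)_{i\in I}$. Let $C$ be the intersection of finitely many down-closed sets $C_j\subseteq\mathbb N_0^I$, where membership in $C_j$ depends only on the coordinates in $J_j\subseteq I$. Call $x\in C$ critical if there is a $j$ with $J_j\ne\emptyset$ such that, for all $i\in J_j$, the value $x_i$ is $\sigma$-regular for $i$ and $x+e_i\notin C_j$. Then*
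$$\Pr(X\text{ is critical})\le\frac1\sigma\,\eta\big(\Pr(X\in C)\big).$$

**Proof.** We may assume $\Pr(X\in C)>0$. Let $Q$ be the distribution of $X$ conditioned on $X\in C$. Write $q_i(s):=\Pr(t_i=s)$ and $F_i(s):=\Pr(t_i\le s)$, with $F_i(\infty):=1$.

We reveal the coordinates in increasing order. Given the coordinates $x_{<i}$ before $i$, call a value of $x_i$ *admissible* if it satisfies all constraints $C_j$ with $\max J_j=i$. Let $\theta_i=\theta_i(x_{<i})$ be the supremum of the admissible values. Every $x\in C$ has $x_i\le\theta_i$ for all $i$.

First, we bound how restrictive these thresholds can be. Consider the experiment that draws each coordinate in turn from $q_i$ conditioned on being admissible, and that stops if this is impossible. It produces each $x\in C$ of positive probability with probability $\Pr(X=x)/\prod_iF_i(\theta_i)$. These probabilities sum to at most $1$, so
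$$\mathbb E_Q\Big[\prod_{i\in I}\frac1{F_i(\theta_i)}\Big]\le\frac1{\Pr(X\in C)}.$$
By Jensen's inequality,
$$\sum_{i\in I}\mathbb E_Q\Big[\ln\frac1{F_i(\theta_i)}\Big]\le\ln\frac1{\Pr(X\in C)}.\tag{2}$$

Second, we bound the probability that a threshold is met exactly. Let $H_i$ be the event that $X_i=\theta_i$ and that this value is $\sigma$-regular for $i$. Fix $x_{<i}$ of positive probability under $Q$. Let $g(s)$ be the probability of ending in $C$ if coordinate $i$ is set to $s$ and the later coordinates are drawn from their original distributions. Under $Q$, the conditional probability of $X_i=s$ is proportional to $q_i(s)g(s)$. The function $g$ is non-increasing because $C$ is down-closed. If $\theta_i$ is finite and $\sigma$-regular, we obtain
$$Q(H_i\mid x_{<i})\le\frac{q_i(\theta_i)}{F_i(\theta_i)}\le\frac{1-F_i(\theta_i)}\sigma\le\frac1\sigma\ln\frac1{F_i(\theta_i)}.$$
Otherwise, $Q(H_i\mid x_{<i})=0$. Together with (2), this gives
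$$\sum_{i\in I}Q(H_i)\le\frac1\sigma\ln\frac1{\Pr(X\in C)}.$$

Finally, let $x$ be critical because of $C_j$, and let $i:=\max J_j$. Then $x_i$ is admissible, but no larger value is. Hence, $H_i$ occurs. The claim follows from a union bound and multiplication by $\Pr(X\in C)$. ◀

▶ **Theorem 7.** *Let $\Pi$ be a polyhedral fare strategy, let the group sizes be independent, and let $\sigma,B>0$. Let $A$ be the event that $t([n])\le B$ and that every $t_i$ is $\sigma$-regular for its group. Then*
$$\mathbb E\big[\,|\Gamma|\cdot\mathbf 1_A\big]\le1+\frac B\sigma\big(1+\ln(N+1)\big).$$

**Proof.** Number the sets in $\mathcal S$ and give each set $S$ the *key* $(R_S(t),\,t(S),\,\text{number of }S)$. Keys are compared lexicographically. The key of $S$ depends only on the sizes in $S$ and is non-decreasing in each of them. For an integer $r\ge1$, let the *winner* $W_r$ be the set with the largest key among those with $t(S)\ge r$. If there is no such set, $W_r$ takes a dummy value.

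Fix $r$, a set $S'\in\mathcal S$ and the sizes of the groups in $S'$, and suppose $t(S')\ge r$. Put $I:=[n]\setminus S'$. For $S\in\mathcal S\setminus\{S'\}$, let $C_S\subseteq\mathbb N_0^I$ consist of the sizes for which $t(S)<r$ or the key of $S$ is smaller than that of $S'$. This set is down-closed and depends only on the coordinates in $J_S:=S\setminus S'$. The intersection of these sets is the event $W_r=S'$.

Let $K_{r,S'}$ be the event that $t(S')\ge r$ and that $(t_i)_{i\in I}$ is critical for this system. We apply Lemma 6 conditionally on the sizes in $S'$ and then use the concavity of $\eta$:
$$\Pr(K_{r,S'})\le\frac1\sigma\,\mathbb E\Big[\eta\big(\Pr(W_r=S'\mid(t_i)_{i\in S'})\big)\Big]\le\frac1\sigma\,\eta\big(\Pr(W_r=S')\big).$$
The winner takes at most $N+1$ values, so its entropy is at most $\ln(N+1)$. Therefore,
$$\sum_{S'\in\mathcal S}\Pr(K_{r,S'})\le\frac{\ln(N+1)}\sigma.\tag{3}$$

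Now suppose that $A$ occurs, and sort $\Gamma$ by increasing number of passengers. There are $|\Gamma|-1$ steps between consecutive points. We call a step *long* if it gains at least $\sigma$ passengers, and *short* otherwise. There are at most $B/\sigma$ long steps.

Consider a short step. By Lemma 2, its first point belongs to some set $S\in\mathcal S$. Put $r:=t(S)+1\le B$ and $S':=W_r$. Among the sets with at least $r$ passengers, $S'$ maximizes the revenue and, subject to this, the number of passengers. Hence, the point of $S'$ is the second point of the step, and $R_{S'}(t)<R_S(t)$.

All groups have size at least $\sigma$ and the step is short, so $S$ is not a subset of $S'$. Thus, $J_S\ne\emptyset$. If we add one passenger to any group $i\in J_S$, then $S$ has $r$ passengers and
$$R_S(t+e_i)\ge R_S(t)>R_{S'}(t)=R_{S'}(t+e_i).$$
This violates $C_S$. Since all sizes are regular, $K_{r,S'}$ occurs.

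Different short steps have different values $r\in\{1,\dots,\lfloor B\rfloor\}$. By (3), the expected number of short steps, counted on $A$, is at most $B\ln(N+1)/\sigma$. Adding the long steps and the first point proves the theorem. ◀

For the two demand models, we can choose $\sigma$ and $B$ such that the contribution from outside $A$ is small.

▶ **Corollary 8.** *Let $\Pi$ be a polyhedral fare strategy.*

1. *For Laplace demand with $\mu_i\ge2\lambda\ln(3nN)$ for all $i$,*
$$\mathbb E|\Gamma|\le2+\frac{12\,T}\lambda\big(1+\ln(N+1)\big).$$
2. *For Poisson demand with $\mu_i\ge\mu\ge1$ for all $i$,*
$$\mathbb E|\Gamma|=\mathcal O\Big(T\ln(N+1)\sqrt{\ln(3n\mu)/\mu}\Big).$$

**Proof.** We use the following criterion for a positive integer $\lambda$ and a size $s\ge\lambda$. Suppose that $\Pr(t_i=s')\ge\Pr(t_i=s)/e$ for all integers $s'$ with $|s'-s|\le\lambda$. Then $\Pr(t_i\le s)$ and $\Pr(t_i>s)$ are both at least $\lambda\Pr(t_i=s)/e$, and one of them is at least $1/2$. Hence, $s$ is $(\lambda/6)$-regular.

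For Laplace demand, we have $\mu_i\ge2\lambda$, so the criterion applies whenever $|s-\mu_i|\le\mu_i/2$. We take $\sigma:=\lambda/6$ and $B:=2T$. By (1), the event $A$ fails with probability at most $2n/(3nN)\le1/N$. The claim follows from Theorem 7 and $|\Gamma|\le N$.

For Poisson demand, put $z:=\ln(3n\mu)\ge1$. If $\mu<10^4z$, the claim follows from $\mathbb E|\Gamma|\le T+1$. Otherwise, put $\lambda:=\lfloor\sqrt{\mu/z}/8\rfloor$, which lies between $\sqrt{\mu/z}/16$ and $\sqrt{\mu_iz}$. For every integer $u$ with $|u-\mu_i|\le4\sqrt{\mu_iz}$, we have $|u-\mu_i|\le\mu_i/25$ and
$$\Big|\ln\frac{\Pr(t_i=u)}{\Pr(t_i=u-1)}\Big|=\Big|\ln\frac{\mu_i}u\Big|\le\frac{2|u-\mu_i|}{\mu_i}\le8\sqrt{z/\mu}\le\frac1\lambda.$$
Hence, the criterion applies whenever $|s-\mu_i|\le3\sqrt{\mu_iz}$. By the Chernoff bound, $t_i$ leaves this range with probability at most $2e^{-3z}$. For $\sigma:=\lambda/6$ and $B:=2T$, the event $A$ therefore fails with probability at most $2ne^{-3z}\le1/\mu$. By Lemma 2 and the Cauchy–Schwarz inequality, the complement of $A$ contributes at most
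$$\sqrt{\mathbb E\big[(t([n])+1)^2\big]/\mu}=\sqrt{(T^2+3T+1)/\mu}\le3T/\sqrt\mu$$
to $\mathbb E|\Gamma|$. Theorem 7 bounds the rest. ◀

## 4 Distance Tariffs

Let every OD pair $d$ have a distance $l_d\ge0$. An affine distance tariff charges $\pi_d=f+p\cdot l_d$ with $f,p\ge0$. Following [9], we call the resulting problem D-RPM. By Lemma 3, we have $N\le(n+1)^2$.

▶ **Corollary 9.** *For D-RPM with arbitrary distances and willingness to pay, the following holds.*

1. *For Laplace demand with $\mu_i\ge8\lambda\ln(n+1)$ for all $i$, we have $\mathbb E|\Gamma|=\mathcal O((T/\lambda)\ln n)$.*
2. *For Poisson demand with $\mu_i\ge\mu\ge1$ for all $i$, we have $\mathbb E|\Gamma|=\mathcal O((T/\sqrt\mu)\ln^{3/2}n)$.*

**Proof.** The first claim follows from Corollary 8 because $3nN\le(n+1)^4$. The second follows from the same corollary if $\mu\le n^2$. If $\mu>n^2$, then $|\Gamma|\le(n+1)^2\le4n\sqrt\mu\le4T/\sqrt\mu$. ◀

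Suppose that all means lie between $\mu$ and a constant multiple of $\mu$, and let $\varepsilon:=\lambda/\mu$ be the relative noise. Then the first bound reads $\mathcal O(n\ln n/\varepsilon)$. For $\varepsilon$ of order $1/\ln n$, this is $\mathcal O(n\ln^2n)$, however large the groups are. In the same way, Corollary 8 gives $\mathcal O(kn\ln n/\varepsilon)$ for every strategy with $k$ parameters, provided that $\mu\ge2(k+2)\lambda\ln(n+1)$. In this regime, the number of parameters appears as a factor, whereas it is the exponent in the worst-case bound of Lemma 3.

We now show that only the logarithmic factors in Corollary 9 can be improved. The lower bound needs just two different distances and holds for any noise of bounded variance.

▶ **Theorem 10.** *Let $h\in\mathbb N_{\ge1}$, $\nu>0$ and $\mu\ge300\nu$. Put $\mu':=\mu+300\nu$ and $m:=\min\{h,\lfloor\mu/(600\nu)\rfloor\}$. There is an instance of D-RPM with $2h$ short-distance groups and $h+m$ long-distance groups with the following property. If the sizes are independent, have variance at most $\nu^2$, and have mean $\mu$ for the short-distance and $\mu'$ for the long-distance groups, then*
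$$\mathbb E|\Gamma|\ge\frac{(h+1)(m+1)}2=\Omega\big(\min\{n^2,\,T/\nu\}\big).$$

**Proof.** Every group has its own OD pair, for example from the center of a star to a leaf. The short distance is $1$ and the long distance is $10$. For $h\le a\le2h$ and $h\le b\le h+m$, define
$$u_a:=\frac{3h}a-1\in[\tfrac12,2]\qquad\text{and}\qquad v_b:=\frac{6h}b-1\in[2,5].$$
The $i$-th short-distance group has willingness to pay $u_{\max\{i,h\}}$, and the $i$-th long-distance group has willingness to pay $v_{\max\{i,h\}}$.

The tariff $p:=(v_b-u_a)/9\ge0$, $f:=(10u_a-v_b)/9\ge0$ charges $u_a$ and $v_b$ for the two distances. It attracts exactly the first $a$ short-distance and the first $b$ long-distance groups. We call it $(a,b)$. Every tariff is weakly dominated by one of this form. To see this, treat the two distances separately, and either raise the price to the next willingness to pay or, if no group is attracted, lower it to the largest one.

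Let $X_a$ be the total deviation of the first $a$ short-distance groups from their means, with $X_0:=0$. Define $Z_b$ in the same way for the long-distance groups. Then
$$\begin{aligned}\mathsf{pass}(a,b)&=(a\mu+b\mu')+X_a+Z_b,\\ \mathsf{rev}(a,b)&=3h\mu+6h\mu'-(a\mu+b\mu')+u_aX_a+v_bZ_b.\end{aligned}\tag{4}$$
Without noise, all these points lie on a line of slope $-1$.

We first show that they are well separated on this line. Let $(a',b')\ne(a,b)$, and put $\alpha:=a'-a$, $\beta:=b'-b$ and $\delta:=300\nu$. We claim that $\Lambda:=\alpha\mu+\beta\mu'=(\alpha+\beta)\mu+\beta\delta$ satisfies
$$|\Lambda|\ge\frac\delta4\big(|\alpha|+|\beta|\big)=75\nu\big(|\alpha|+|\beta|\big).\tag{5}$$
If $\alpha+\beta=0$, then $|\Lambda|=\delta(|\alpha|+|\beta|)/2$. Otherwise, $\delta|\beta|\le\delta m\le\mu/2$ gives $|\Lambda|\ge\mu|\alpha+\beta|/2$. Using $\delta\le\mu$, we also have $\delta(|\alpha|+|\beta|)\le\delta|\alpha+\beta|+2\delta|\beta|\le2\mu|\alpha+\beta|$. This proves (5).

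Next, we call $(a,b)$ *good* if
$$|X_i-X_a|\le4\nu|i-a|\quad(0\le i\le2h)\qquad\text{and}\qquad|Z_i-Z_b|\le4\nu|i-b|\quad(0\le i\le h+m).$$
The Hájek–Rényi inequality [4] states that independent centered variables $\xi_1,\xi_2,\dots$ satisfy, for every $c>0$,
$$\Pr\Big(\max_j\frac{|\xi_1+\dots+\xi_j|}j\ge c\Big)\le\frac1{c^2}\sum_j\frac{\operatorname{Var}\xi_j}{j^2}.$$
For $c=4\nu$ and variances at most $\nu^2$, the right-hand side is at most $1/8$. We apply this to the four sequences that start at $a$ or at $b$ and run in either direction. Hence, $(a,b)$ is good with probability at least $1/2$.

Let $(a,b)$ be good. Then $|X_a|,|Z_b|\le8\nu h$. Moreover, $|u_{a'}-u_a|\le3|\alpha|/h$ and $|v_{b'}-v_b|\le6|\beta|/h$. It follows that
$$|u_{a'}X_{a'}-u_aX_a|\le u_{a'}|X_{a'}-X_a|+|u_{a'}-u_a|\,|X_a|\le32\nu|\alpha|,$$
and likewise $|v_{b'}Z_{b'}-v_bZ_b|\le68\nu|\beta|$. By (4), moving from $(a,b)$ to $(a',b')$ changes the number of passengers by $\Lambda$ and the revenue by $-\Lambda$, each up to an error of at most $68\nu(|\alpha|+|\beta|)$. By (5), the two changes are non-zero and have opposite signs. Thus, the good pairs yield distinct non-dominated points, and their expected number is at least $(h+1)(m+1)/2$.

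The asymptotic form follows from $n\le4h$, $T\le8h\mu$ and $m+1\ge\min\{h,\mu/(600\nu)\}$. ◀

▶ **Remark 11.** Theorem 10 applies to Laplace demand with $\nu:=2\lambda$ if $\mu\ge600\lambda$. It applies to Poisson demand with $\nu:=\sqrt{2\mu}$ if $\mu$ exceeds an absolute constant. The resulting lower bounds are $\Omega(\min\{n^2,T/\lambda\})$ and $\Omega(\min\{n^2,T/\sqrt\mu\})$. Together with $|\Gamma|\le(n+1)^2$, they match Corollary 9 up to factors of order $\ln n$ and $\ln^{3/2}n$, respectively.

## 5 Limits of the General Bound

In this section, we show that the logarithm in Theorem 7 and its assumption on the tails are both needed for general fare strategies. We use strategies that consist of finitely many price vectors. An entry of a sequence of numbers is a *record* if it is larger than all earlier entries.

▶ **Lemma 12.** *For every list $S_1,\dots,S_N$ of distinct subsets of $[n-1]$, there is an instance with $n$ groups and $|\mathcal S|=N$ in which, whenever $t_n>0$, the size of $\Gamma$ is the number of records of $t(S_1),\dots,t(S_N)$.*

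**Proof.** Give every group its own OD pair, and set $w_i:=1$ for $i<n$ and $w_n:=N$. The $j$-th price vector charges $0$ for the groups in $S_j$, charges $2$ for the other groups in $[n-1]$, and charges $N+1-j$ for group $n$. It attracts $t(S_j)+t_n$ passengers. Its revenue $(N+1-j)t_n$ is strictly decreasing in $j$. ◀

The next construction adapts the knapsack lower bound of [2], in which the solutions are ordered lexicographically.

▶ **Theorem 13.** *Let $k,m,\lambda$ be integers with $3\le k\le m\le2^k$ and $\lambda\ge k$. There is an instance with $n=m+2k+1$ and $N=m2^k$ such that Laplace demand with scale $\lambda$ and all means equal to $\mu:=16k\lambda$ gives*
$$\mathbb E|\Gamma|=\Omega\big((T/\lambda)\ln N\big).$$

Here $3nN\le12\cdot8^k\le e^{3k}$, so the assumption of Corollary 8(1) holds. Its bound is therefore tight over the whole range from $\ln N=\Theta(\ln n)$ to $\ln N=\Theta(n)$.

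**Proof.** Since $T/\lambda\le64mk$ and $\ln N\le2k$, it suffices to show $\mathbb E|\Gamma|=\Omega(mk^2)$. We use Lemma 12 with $m$ *chain groups* and $k$ *pairs* of groups. The list consists of $m$ blocks. Each set in block $c$ contains the first $c$ chain groups and one group from every pair. Within a block, the $2^k$ choices appear in binary counting order, with pair $k$ as the most significant digit. Let $\delta_j$ be the size of the second group of pair $j$ minus the size of the first.

We first count the records within one block. Consider the records among its first $2^j$ entries, and let $Y_j$ be the set of their distances from the largest of these entries. Then $Y_0=\{0\}$. The next $2^j$ entries are the previous ones shifted by $\delta_{j+1}$. Hence, $Y_{j+1}=Y_j$ if $\delta_{j+1}\le0$, and otherwise $Y_{j+1}$ is the disjoint union
$$Y_{j+1}=(Y_j+\delta_{j+1})\cup\{y\in Y_j:y<\delta_{j+1}\}.\tag{6}$$

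Every size within distance $\lambda$ of $\mu$ has probability at least $1/(3e\lambda)$. For each $x\in[\lambda]$, there are at least $\lambda$ pairs of such sizes with difference $x$. Thus, $\Pr(\delta_j=x)\ge\beta:=1/(70\lambda)$.

Put $c_j(x):=\mathbb E|\{y\in Y_j:y<x\}|$ and $\gamma_j:=1-(1-\beta)^j$. We claim that
$$c_j(x)\ge1+\gamma_j(x-1)\qquad\text{for all }x\in[\lambda].$$
This is clear for $j=0$. For the induction step, condition on $\delta_{j+1}$, which is independent of $Y_j$. If $1\le\delta_{j+1}<x$, then by (6) the expected count becomes
$$c_j(x-\delta_{j+1})+c_j(\delta_{j+1})\ge1+\gamma_j(x-1)+(1-\gamma_j).$$
This case has probability at least $\beta(x-1)$. In all other cases, the count does not change. The claim follows from $\gamma_{j+1}=\gamma_j+\beta(1-\gamma_j)$.

For $j\le k\le\lambda$, we have $\gamma_j\ge\beta j/2$. Using (6) again,
$$\mathbb E|Y_{j+1}|-\mathbb E|Y_j|\ge\beta\sum_{x=1}^\lambda c_j(x)\ge\frac{\beta\gamma_j\lambda^2}2\ge\frac{(\beta\lambda)^2}4\,j.$$
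Summing over $j$ gives $\mathbb E|Y_k|=\Omega(k^2)$.

It remains to separate the blocks. Let $G$ be the event that all sizes are at least $\mu/2$ and that the absolute deviations of the $2k$ paired groups from $\mu$ sum to less than $\mu/2$. On $G$, every chain group is larger than $\sum_j|\delta_j|$. Each block then lies above all earlier ones, so $|\Gamma|=m|Y_k|$.

From (1), we obtain $\mathbb E\,e^{|t_i-\mu|/(2\lambda)}\le3$. By (1) and Markov's inequality, $G$ fails with probability at most $2ne^{-8k}+9^ke^{-4k}\le2\cdot4^{-k}$. Since $1\le|Y_k|\le2^k$, we conclude that
$$\mathbb E|\Gamma|\ge m\big(\mathbb E|Y_k|-2^{1-k}\big)\ge\frac m2\,\mathbb E|Y_k|=\Omega(mk^2).$$
◀

The model of [1] only bounds the density of the noise. The following example shows that the corresponding assumption $\Pr(t_i=s)\le1/\sigma$ is too weak for Theorem 7, even if all sizes exceed $\sigma$.

▶ **Example 14.** Let $\sigma$ be a multiple of $m$. We use Lemma 12 with $m$ classes of $m$ groups each and with $m^2$ chain groups. The sizes in class $c$ are uniform on $\{\sigma+c\sigma/m+1,\dots,2\sigma+c\sigma/m\}$. All other sizes are uniform on $\{2\sigma+1,\dots,3\sigma\}$. For every non-empty prefix of the chain, the list has one block. Its sets consist of this prefix and a single class group, and the classes appear in increasing order.

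The sizes of two class groups differ by less than $2\sigma$, so each block lies above all earlier ones. A group of class $c$ exceeds $2\sigma+(c-1)\sigma/m$, and hence every group of an earlier class, with probability $1/m$. Thus, each class contains a record with probability at least $1-(1-1/m)^m\ge1/2$. With $n=2m^2+1$, we obtain $\mathbb E|\Gamma|\ge m^3/2=\Omega(n^{3/2})$. On the other hand, $N=m^4$ and the total demand is at most $B=3\sigma n$, so $(B/\sigma)\ln N=\mathcal O(n\ln n)$.

## 6 Discussion and Outlook

We have bounded the expected size of the revenue-passenger front under independent random group sizes that satisfy a tail condition. The bound is the total demand divided by the noise of one group, multiplied by the logarithm of the number of sets that can be attracted. For distance tariffs with groups of comparable size and Laplace noise of relative scale $\varepsilon\le1/(8\ln(n+1))$, fronts of quadratic expected size exist if $\varepsilon$ is of order $1/n$, and they cannot exist once $\varepsilon$ is of larger order than $\ln n/n$.

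The bounds also apply to the number of iterations of the $\epsilon$-constraint method, if ties are broken in favor of more passengers and each iteration asks for one passenger more than the previous solution. They do not by themselves give a faster specialized algorithm for distance tariffs. Whether the front of D-RPM can be computed in near-linear expected time remains open.

The instances of Section 5 use fare strategies designed for the purpose. We do not know whether the factor $\ln n$ is needed for distance tariffs, or how large their front can be under uniform noise. Another direction is demand that is correlated between groups. A common factor, such as a seasonal effect, only rescales both objectives, but more general correlations are not covered by our proof.
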